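\documentclass[sigconf,nonacm]{acmart}

\begin{document}

\title{Privacy-Preserving Learning-Augmented Dictionaries Without Biased Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A \emph{learning-augmented dictionary} receives an estimate $f_x$ of how often
each key $x$ will be requested. It is \emph{consistent} if it finds $x$ in
$O(\log 1/f_x)$ time and \emph{robust} if it does so in $O(\log n)$ time however
bad the estimates are. Goyal, Sridhar, and Zheng proved that a dynamic dictionary
can have both properties and also be \emph{strongly history independent}. Their
proof runs a biased search structure alongside an ordinary one.

We give a short, self-contained proof that needs no biased structure. The key
with the $r$th largest estimate satisfies $r\le\min\{1/f_x,n\}$, so consistency
and robustness both follow from a search time of $O(\log r)$. A classical
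arrangement of ordinary treaps achieves this time and depends only on the current
contents. The same proof gives $O(\log n)$ expected update time and allows keys
that have no estimate.
\end{abstract}

\maketitle

\section{Introduction}

An ordered dictionary stores $n$ keys under insertions and deletions and answers
search, predecessor, and range queries. In the \emph{learning-augmented} setting
of Lin {\it et al.}~\cite{lin}, each key $x$ arrives with a frequency estimate
$f_x$, and the estimates of the stored keys sum to at most $1$. We want
\emph{consistency}, meaning that $x$ is retrieved in $O(\log 1/f_x)$ time.
Following Zeynali {\it et al.}~\cite{zeynali}, we also want \emph{robustness},
meaning that retrieval takes $O(\log n)$ time even for adversarial
estimates.\footnote{Logarithms are base 2, and $O(\log z)$ stands for
$O(\log(z+2))$.}

Goyal {\it et al.}~\cite{goyal} recently added a privacy requirement,
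\emph{strong history independence}~\cite{naor,hartline}: an intruder who reads the
structure at several moments should learn only its contents at those moments.
Their main theorem~\cite[Theorem~4.1]{goyal} says that one dynamic structure can
meet all three requirements. They prove it by \emph{pairing}, a static form of
which appears in~\cite{zeynali}. Each key is kept both in a biased structure, such
as a biased zip-zip tree~\cite{gila}, and in an ordinary one. A search abandons
the first structure for the second after $\Theta(\log n)$ steps. This argument is
brief, but it obtains consistency by importing a history independent biased
structure together with its weighted analysis
(see, e.g.,~\cite{gila,bagchi,chen,seidel}).

In this work, we prove the theorem from the ordinary structure alone. Our
approach, \emph{ranking}, uses the estimates only to sort the keys. It removes the
biased structure, the second copy of the data, and the search cutoff. What remains
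is one counting inequality and one geometric series, applied to the textbook
treap, whose analysis we include.

The conclusion is also stronger. The cutoff in pairing protects only searches,
since every update must still be carried out in the biased structure. Our updates
take $O(\log n)$ expected time for all estimates. The same proof therefore yields
the weakly history independent result of~\cite[Theorem~2.1]{goyal}, without its
randomized rebuilding scheme.

The ingredients are classical. Frederickson~\cite{frederickson} bounded search
time by the rank of a key's weight. Layers of doubly exponential size, maintained
by passing one key across each boundary, are familiar from his implicit
dictionaries and from Iacono's working-set structure~\cite{iacono}, which orders
keys by recency. See also~\cite{bose}. Lin {\it et al.}~\cite{lin} obtain
$O(\log r)$ depth for the key of rank $r$ when the ranks are randomly ordered or
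the keys are hashed. The closest learned structure is a warm-up of Zeynali
{\it et al.}~\cite[Section~3.1]{zeynali}, which searches a sequence of skip lists,
one for each doubly exponential range of estimates. Its last range depends on $n$,
and the rebuilding they use to track $n$ leaks history~\cite{goyal}. Our
contribution is the observation that layers cut by rank need no rebuilding, and so
give the theorem of Goyal {\it et al.} directly.

\section{History Independent Non-Learned Trees}\label{sec:treap}

Appendix~\ref{sec:hi} gives the definitions and the memory model. As usual for
strongly history independent trees, every key has a random priority that never
changes. That is, we fix at initialization a function $h$ whose values are
independent and uniform in $[0,1]$. Time bounds are over the choice of $h$, for
operations chosen independently of $h$.

The \emph{treap}~\cite{seidel} of a set of keys is the binary search tree whose
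root has the least priority, with ties broken by key, and whose two subtrees are
treaps. It is determined by the set and $h$. We insert $x$ by attaching it as a
leaf and rotating it upward until the priorities are in order, and we delete $x$
by reversing these steps. Either update takes $O(1+P)$ time, where $P$ is the
number of nodes visited by a search for $x$ in the treap without $x$. Within this
time we can also maintain any field that a node computes in constant time from its
own entry and its children's fields. The predecessor and successor of a query lie
on its search path.

The only probabilistic fact we need is the standard bound on search
paths~\cite{seidel,devroye}.

\begin{lemma}\label{lem:treap}
If a search for a fixed $q$ in the treap of a fixed set of $m$ keys visits $P$
nodes, then $\mathbb E[2^P]\le(m+1)^2$. In particular,
$\mathbb E[P]\le 2\log(m+1)$.
\end{lemma}
\begin{proof}
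Let $y_1>\dots>y_a$ be the keys that are at most $q$. If the search visits $y_i$,
then each earlier node sent $q$ and $y_i$ the same way. Hence $y_1,\dots,y_i$ all
lie in the subtree of $y_i$, and $h(y_i)$ is the least of
$h(y_1),\dots,h(y_i)$. This last event has probability $1/i$ whatever the relative
order of $h(y_1),\dots,h(y_{i-1})$. So these $a$ events are independent, and the
number $Z$ that occur satisfies
$\mathbb E[2^Z]=\prod_{i=1}^a(1+1/i)=a+1$. By symmetry, the keys above $q$
contribute an independent factor of $m-a+1$. Jensen's inequality gives the second
claim.
\end{proof}

\section{Ranking: Obtaining Consistency and Robustness Together}

Sort the stored keys from \emph{best} to \emph{worst} by decreasing estimate,
breaking ties by key. The \emph{rank} $r(x)$ is the position of $x$ in this order.
The first $r(x)$ estimates are each at least $f_x$ and sum to at most $1$, so
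\begin{equation}\label{eq:rank}
  r(x)\le\min\{1/f_x,\;n\}.
\end{equation}
A key with no estimate is given $f_x=0$, and we read $1/0$ as $\infty$.

\begin{definition}[Ranked Dictionary]
Taking the keys from best to worst, fill \emph{layers} $L_0,L_1,\dots$ in turn,
where $L_j$ has capacity $c_j=2^{2^j}-1$. Store each nonempty layer as a treap,
and keep a list of these treaps with their sizes and capacities. Each node points
to the best and worst keys in its subtree. For range queries, link all $n$ nodes
in a doubly linked list in key order.
\end{definition}

Ranks are never stored, since we can tell which of two keys is better from the
keys and their estimates. The operations are as follows.

\textbf{Search.} Search $L_0,L_1,\dots$ in turn until the key is found or the
layers run out. For a predecessor or successor query, ask every layer and return
the closest answer. For a range query, find the first key in the range and follow
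the linked list.

\textbf{Insertion.} Add the new key to $L_0$. While some layer exceeds its
capacity, move its worst key to the next layer, creating that layer if necessary.

\textbf{Deletion.} Find the key and remove it from its layer $L_j$. For each later
layer $L_{j+1},L_{j+2},\dots$ in turn, move its best key to the preceding layer.
Discard the last layer if it is now empty.

A new node is spliced into the linked list between its predecessor and successor,
and a deleted node is spliced out. A key that changes layers keeps its node, so
moves do not affect this list. We can now prove the theorem.

\begin{theorem}\label{thm:main}
The ranked dictionary is strongly history independent, dynamic, consistent, and
robust. Specifically, it uses $O(n)$ space and has the following guarantees.
\begin{enumerate}
\item[(a)] Its representation is determined by its contents and $h$.
\item[(b)] A stored key $x$ is retrieved in expected time
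$O(\log r(x))\subseteq O(\min\{\log 1/f_x,\log n\})$.
\item[(c)] Insertions, deletions, unsuccessful searches, and predecessor and
successor queries take $O(\log n)$ expected time. A range query reporting $k$ keys
takes $O(k+\log n)$ expected time.
\item[(d)] In any given state, with probability greater than $1-1/n$, every
possible search takes $O(\log n)$ time.
\end{enumerate}
\end{theorem}
\begin{proof}
There is one node of constant size per key, which gives the space bound.

(a) The contents determine the layers in the definition, and the layers and $h$
determine every treap, field, and link. Queries change nothing, so we need only
check that updates produce the prescribed layers. A deletion advances every worse
key by one rank. The keys that change layers are therefore the best keys of the
later layers, which are the ones we move.

For an insertion, suppose that $L_0,\dots,L_{j-1}$ are already correct and that
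$L_j$ has just received a key. If $L_j$ does not overflow, then it was not full,
so it is the last layer and we are done. Otherwise, its $c_j$ old keys are better
than all keys in later layers. The best $c_j$ keys outside $L_0,\dots,L_{j-1}$
thus all lie in $L_j$, and removing its worst key makes $L_j$ correct.

(b) Suppose the key of rank $r$ lies in $L_j$. If $j\ge1$, then $L_{j-1}$ is full
of better keys, so $r\ge c_{j-1}+1=2^{2^{j-1}}$. If $j=0$, then $r=1$. In both
cases,
\begin{equation}\label{eq:sum}
  \sum_{i=0}^{j}2^i<2^{j+1}\le4\log(r+1).
\end{equation}
The layers do not depend on $h$, so by Lemma~\ref{lem:treap} a search of $L_i$
visits at most $2\cdot2^i$ nodes in expectation. The whole search therefore visits
at most $8\log(r+1)$ nodes in expectation. Now apply~\eqref{eq:rank}.

(c) Apart from reporting output, each operation performs $O(1)$ treap operations
per layer. Those in $L_i$ act on sets of at most $2^{2^i}$ keys, and neither the
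sets nor the keys moved depend on $h$. They thus take $O(2^i)$ expected time.
By~\eqref{eq:sum} applied to the worst key, the total is $O(\log n)$.

(d) Let a fixed query visit $P_i$ nodes when it is run on $L_i$. The layers are
disjoint, so the $P_i$ are independent. Lemma~\ref{lem:treap} and~\eqref{eq:sum}
with $r=n$ give $\mathbb E[2^{\sum_iP_i}]\le(n+1)^8$. By Markov's inequality,
\[
  \Pr\Big[\sum\nolimits_iP_i>8\log(n+1)+t\Big]\le2^{-t}.
\]
A query has only $2n+1$ possible positions relative to the stored keys. Taking
$t=2\log(2n+1)$, a union bound gives failure probability at most $1/(2n+1)$.

Finally, (a) implies strong history independence (Appendix~\ref{sec:hi}).
\end{proof}

The assumption $\sum_xf_x\le1$ was used only for the bound $r(x)\le1/f_x$.
Privacy, robustness, and the update bounds therefore hold even if an adversarial
model violates it.

\section{Conclusion}

We have shown that strong history independence in the learning-augmented setting
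requires only ordinary treaps. Once the keys are layered by rank, consistency and
robustness are the two halves of~\eqref{eq:rank}, and the estimates play no part
in the probabilistic analysis.

We have not optimized constants or run experiments. Future work could compare
ranking with pairing in practice, particularly under frequent updates, and could
test other growth rates for the layers.

\appendix
\section{History Independence}\label{sec:hi}

The \emph{state}, or contents, of a dictionary is its set of keys together with
their values and estimates. Its \emph{representation} consists of its nodes, their
fields and links, and the randomness fixed at initialization. As with the zip-zip
trees used in~\cite{goyal}, the physical addresses of nodes are not part of the
representation. Hiding them is the separate task of a history independent
allocator~\cite{naor,blelloch}, for pairing and ranking alike.

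\begin{definition}[Strong and Weak History Independence]
Let $X$ and $Y$ be operation sequences that both lead from a state $A$ to a state
$B$. A structure is \emph{strongly history independent} if, for all such $X$ and
$Y$, running either one from the same representation of $A$ gives the same
distribution over representations of $B$. It is \emph{weakly history independent}
if this is required only of sequences that start at initialization.
\end{definition}

By Theorem~\ref{thm:main}(a), the representation of a ranked dictionary in state
$B$ is a function $R(B,h)$. Since $h$ never changes, $X$ and $Y$ end in the very
same representation. More generally, an intruder who looks when the states are
$B_1,\dots,B_s$ sees $R(B_1,h),\dots,R(B_s,h)$, regardless of the operations
performed in between.

\end{document}
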